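# Distributed convex optimization on independently resampled graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a changing network is easier to optimize over when its graphs are drawn independently instead of being scheduled by an adversary. Every graph is connected and has condition number at most $\chi$; the distribution is otherwise arbitrary. The network multiplies the cost of smooth strongly convex optimization by $\sqrt\chi$ in the static case and by $\chi$ in the adversarial case. We show that for independent graphs the answer depends on the number of agents. With $\chi^k$ agents, the worst-case factor lies between $c\chi^{1-2^{-k}}/\log\chi$ and $\chi^{1-2^{-k}/(400k)}$. Thus independence saves a power of $\chi$ on every network of polynomial size. Reducing the saving to a polylogarithm takes $\chi^{\Theta(\log\log\chi)}$ agents. Both bounds extend to slowly varying networks that keep each graph for $\tau$ rounds.

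## I. Introduction

When training data are spread over many machines, communication often limits the speed of learning. For smooth strongly convex losses with condition number $\kappa$, a fixed network with condition number $\chi$ needs $\Theta(\sqrt\chi\sqrt\kappa\log(1/\varepsilon))$ rounds in the worst case [2]. We call the multiplier of $\sqrt\kappa\log(1/\varepsilon)$ the *network factor*.

Rogozin, Uribe, Gasnikov, Malkovsky and Nedić [1] considered graphs that change but stay connected, and gave conditions under which rare changes preserve the static rate. Under arbitrary changes the network factor is $\Theta(\chi)$, already with about $\chi$ agents [3]. Limiting the number of edges that change per round does not help [4], [5]. Detected changes at least $\tau$ rounds apart allow the factor $O(\sqrt\chi+\chi/\tau)$ [6].

These lower bounds all present the graphs in a carefully chosen order. The one in [3] uses stars whose centers follow a schedule. If the centers are independent and uniform instead, a birthday collision informs everyone in $O(\sqrt\chi)$ expected rounds. The simulations in [1] show a similar contrast: resampled random graphs cause no slowdown, while a deterministic alternation of two graphs can cause divergence. This raises the question of how much independence alone is worth.

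We consider the problem
$$\varphi(y)=\sum_{i=1}^n\varphi_i(y)\longrightarrow\min_y ,\tag{1}$$
where only agent $i$ knows $\varphi_i$ and the graph is redrawn independently every $\tau$ rounds. Edges within a graph may be arbitrarily correlated. For $\tau=1$, fixed $k$ and large $\chi$, our main result is that the worst-case network factor $\mathcal C$ on at most $\chi^k$ agents satisfies
$$\frac{c\,\chi^{1-2^{-k}}}{\log\chi}\le\mathcal C\le\chi^{1-2^{-k}/(400k)} .$$
The results cited above place it only between $\sqrt\chi$ and $\chi$.

Section II sets up the model. Section III bounds the time that information needs to cross the network, and Section IV derives the main result. Section V compares it with earlier work, and Section VI lists what remains open.

## II. Problem statement

### A. Preliminaries

Each $\varphi_i$ is $L$-smooth and $\mu$-strongly convex on a Hilbert space, $\kappa=L/\mu\ge2$, and $y^*$ solves (1). The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm. For a function $f$ on the set $V$ of agents, $\operatorname{Var}f=\min_a\sum_v(f(v)-a)^2$. A set used as an argument of a vector or matrix denotes summation over that set.

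We use the first-order decentralized methods of [2], [3]. Each agent has a memory, initially $\{0\}$. Between rounds it may add linear combinations of stored vectors, and values of $\nabla\varphi_i$ and $\nabla\varphi_i^*$ at them. In a round it may receive the memories of its current neighbors. Its output belongs to its memory.

### B. Resampled networks

**Definition II.1.** A $(\chi,\tau)$-*network* is a distribution on connected undirected graphs on $V$, with positive edge weights, each of whose Laplacians $W$ satisfies $\lambda_{\max}(W)/\lambda_2(W)\le\chi$. Time is divided into *epochs* of $\tau$ rounds. Each epoch uses an independent sample, called its *snapshot*.

Thus the fraction of rounds with a change, denoted $\alpha$ in [1], is at most $1/\tau$. We put
$$\xi=\chi/\tau^2$$
and assume throughout that $\xi$ exceeds a sufficiently large absolute constant.

**Definition II.2.** The *network factor* $\mathcal C(n,\chi,\tau)$ is the infimum of the numbers $a$ with the following property. For every $(\chi,\tau)$-network with at most $n$ agents, every $\kappa\ge2$ and every $\varepsilon\le1/2$, some method uses at most $a\sqrt\kappa\log(1/\varepsilon)$ rounds and succeeds on each instance of (1) with probability at least $2/3$. Success means that every agent outputs a $y$ with $\|y-y^*\|\le\varepsilon\|y^*\|$.

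The upper bound uses the condition number only through the next lemma, in which $g$ is a pointwise gradient in the sense of Hajłasz [10].

**Lemma II.3.** *Fix a snapshot. Let $g\ge0$, and suppose $|f(u)-f(v)|\le g(u)+g(v)$ whenever $u$ and $v$ are at most $\tau$ hops apart. Then $\operatorname{Var}f\le6\xi\|g\|_2^2$.*

The proof is in Appendix A.

## III. Analysis of travel times on resampled graphs

### A. Networks of polynomial size

In this subsection time is counted in epochs, and an *edge* is a pair of agents at most $\tau$ hops apart in the current snapshot. Let $d(u,v)$ be the expected number of epochs for a message from $u$ to reach $v$ when all agents keep and relay it.

This is a metric. It is finite by connectivity, symmetric because the order of the epochs can be reversed, and satisfies the triangle inequality by the strong Markov property. Closed balls $B(v,r)$ and diameters refer to $d$, and $D$ is the diameter of $V$.

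**Theorem III.1.** *Let $k$ be an integer with $1\le k\le\frac13\log_2\log\xi$. Every $(\chi,\tau)$-network with $n\le\xi^k$ agents has $D<\xi^{1-2^{-k}/(200k)}$.*

The idea is as follows. The spectral gap forces a ball of radius $R$ to emit edges of length $R^2/\xi$ in many epochs. Any one target is hit rarely, so there are many targets. Distant balls cannot share their targets, because birthday collisions would bring them close together. Hence each squaring of $\xi/R$ costs a factor of nearly $\xi$ in the number of agents.

The following lemmas make this precise, under the hypotheses of the theorem. For $r\ge1$ put
$$r^+=\lceil2r\rceil\,\lceil2\log_2n+3\rceil,\qquad\Lambda=\log^4\xi .$$
Then $r^+\le\Lambda r/100$ and $16^{2k}\le\Lambda$. Write $h_z=d(z,\cdot)$. A set is *$r$-separated* if its pairwise distances exceed $r$.

**Lemma III.2.**

*(a) With probability at least $7/8$, within $r^+$ epochs every $u$ reaches every $v$ with $d(u,v)\le r$.*

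*(b) Let $S$ have diameter at most $r$, and let $\ell\ge4r^+$. The probability that a snapshot has an edge from $S$ to $\{h_z\le\max_Sh_z-\ell\}$ is at most $2/\ell$.*

*(c) Let $\Delta_z(v)$ be the maximum of $h_z(v)-h_z(u)$ over $u=v$ and the current neighbors $u$ of $v$. Then $\mathbb E\Delta_z(v)\le1$.*

*Proof.* (a) By Markov's inequality, each block of $\lceil2r\rceil$ epochs connects a given pair with probability at least $1/2$. Take a union bound over pairs.

(b) Let $p$ be the probability in question. Start at a maximizer of $h_z$ in $S$. Inform all of $S$, which takes expected time at most $2r^+\le\ell/2$. Then wait for such an edge and continue from its other end to $z$. This gives $\max_Sh_z\le\ell/2+1/p+\max_Sh_z-\ell$.

(c) Moving first to the best neighbor gives $h_z(v)\le1+\mathbb E[h_z(v)-\Delta_z(v)]$. ∎

Call an edge $uv$ *$x$-long with head $v$* if $h_x(u)<R$ and $h_x(v)>h_x(u)+\ell$, with $R$ and $\ell$ as in the next lemma.

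**Lemma III.3.** *Let $R\le\xi$ and $K\ge1$. Let $X$ be $4R$-separated, with*
$$|B(x,R/2)|\ge b,\qquad|B(x,2R)|\le\min\{Kb,n/2\}\qquad(x\in X).$$
*Put $\ell=R^2/(200K\xi)$ and $Q=800\xi/b$. For each snapshot $G$ there is a matrix $F_G\ge0$ on $X\times V$ such that*
$$F_G(x,V)\le1,\qquad F_G(X,v)\le Q,\qquad\mathbb EF_G(X,V)\ge|X|/2,$$
*and $F_G(x,v)>0$ only if $v$ is the head of an $x$-long edge of $G$.*

*Proof.* Choose $F_G$ with the largest total subject to the support condition and the first two inequalities. Let
$$X_0=\{x:F_G(x,V)<1\},\qquad Z=\{v:F_G(X,v)=Q\}.$$
Then $|Z|\le|X|/Q$. By maximality, every $x$-long edge with $x\in X_0$ has its head in $Z$.

Define
$$f_x=(1-h_x/R)_+,\qquad g_x=\mathbf 1_{B(x,2R)}\min\{\Delta_x,\ell\}/R .$$
Since $f_x$ is supported on at most $n/2$ agents, $\operatorname{Var}f_x\ge\|f_x\|_2^2/2\ge b/8$. Averaging over signs gives a function $f=\sum_{x\in X_0}\pm f_x$ with $\operatorname{Var}f\ge b|X_0|/8$. The balls $B(x,2R)$ are disjoint, so $|f|\le1$.

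If an edge $uv$ is not $x$-long in either direction, then $|f_x(u)-f_x(v)|\le g_x(u)+g_x(v)$, because $\ell\le R$. Hence Lemma II.3 applies to $f$ with $g=\max\{2\cdot\mathbf 1_Z,\sum_{x\in X}g_x\}$. Lemma III.2(c) gives $\mathbb E\|g_x\|_2^2\le Kb\ell/R^2$. Therefore
$$\mathbb E|X_0|\le\frac{48\xi}{b}\Big(\frac4Q+\frac{Kb\ell}{R^2}\Big)|X|\le\frac{|X|}2 .$$
Every row outside $X_0$ has sum one, which proves the claim. ∎

We next show that distant balls cannot share the heads of their long edges.

An *assignment at scale $R$* consists of a nonempty $\Lambda R$-separated set $X$, a family $Y$ of sets of diameter at most $2R$, and matrices $F_G\ge0$ on $X\times Y$. We require that $F_G(x,y)>0$ only if $G$ has an edge between $B(x,R)$ and $y$. Put $\bar F=\mathbb EF_G$ and $\nu(y)=\bar F(X,y)$. The assignment has *type* $(\rho,s,\sigma)$ if $\nu>0$ and, for all $G,x,y$,
$$F_G(x,Y)\le1,\quad\nu(Y)\ge\rho|X|,\quad F_G(X,y)\le s\nu(y),\quad\bar F(x,y)\le\sigma\nu(y).$$

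**Lemma III.4.** *Suppose an assignment at scale $R\in[1,\xi]$ has type $(\rho,s,\sigma)$, with $\sigma\le1/4$ and $\rho\ge\max\{1/R,\,s/R^2\}$. Then there is an assignment at scale $R$ of type $(\rho R/(2s),16s,16\sigma)$ on a set $X'\subseteq X$ with $|X'|\le|X|/(\rho R)$.*

*Proof.* Put
$$\psi_G(x)=\sum_y\frac{\bar F(x,y)F_G(X,y)}{\nu(y)},\qquad X_G=\{x:\psi_G(x)>\rho R\}.$$
Since $\psi_G(X)=F_G(X,Y)\le|X|$, we have $|X_G|\le|X|/(\rho R)$. We claim that
$$\mathbb E\,\psi_G(X_G)>\nu(Y)/8 .\tag{2}$$

*Step 1: (2) implies the lemma.* As $\nu(Y)=\mathbb EF_G(X,Y)$, some snapshot $H$ has $\psi_H(X_H)>F_H(X,Y)/8$. Take $X'=X_H$, which is nonempty, and $u(y)=F_H(X,y)/(s\nu(y))\in[0,1]$. Then
$$\Sigma:=\sum_yu(y)\bar F(X',y)=\frac{\psi_H(X')}s\ge\max\Big\{\frac{\rho R|X'|}s,\ \frac18\sum_yu(y)\nu(y)\Big\}.$$
Delete every $y$ with $u(y)=0$ or $\bar F(X',y)<\nu(y)/16$. This removes at most half of $\Sigma$. On what remains, the matrices $u(y)F_G(x,y)$ have the required type.

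In the remaining steps we suppose that (2) fails and find two points of $X$ closer than $\Lambda R$.

*Step 2: collisions.* For independent snapshots $G,G'$ define
$$\zeta_{G,G'}(x,x')=\mathbf 1[x\ne x',\ x\notin X_{G'},\ x'\notin X_G]\sum_y\frac{F_G(x,y)F_{G'}(x',y)}{\nu(y)} .$$
Without the indicator, the expected sum of all entries would be $\nu(Y)$. The first condition removes at most $\sigma\nu(Y)$, and each of the other two at most $\nu(Y)/8$.

Let $t=\lceil R\rceil$, take $2t$ independent snapshots, and put
$$P=t^{-2}\sum_{i,j\le t}\zeta_{G_i,G'_j},\qquad\bar P=\mathbb EP .$$
Then $P$ and $P^{\mathsf T}$ have the same law, and $\rho|X|/2\le\bar P(X,X)\le|X|$.

The row sum $\zeta_{G,G'}(x,X)$ is at most $s$. Its mean over $G'$ is at most $1$, and its mean over $G$ is at most $\rho R$. Expanding the square according to which indices coincide gives
$$\mathbb EP(x,X)^2\le\bar P(x,X)\Big(\bar P(x,X)+\frac1t+\frac{\rho R}t+\frac s{t^2}\Big)\le\bar P(x,X)\,\omega(x),\tag{3}$$
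where $\omega(x)=\bar P(x,X)+3\rho$. Note that $\omega(X)\le7\bar P(X,X)$.

Obtain $\tilde P$ from $P$ by erasing every row or column $x$ whose sum in $P$ exceeds $4\omega(x)$. By (3), this removes at most $\bar P(X,X)/2$ in expectation. Thus $\Pi=\mathbb E\tilde P$ is symmetric, has zero diagonal, and satisfies $\Pi(X,X)\ge\omega(X)/14$.

*Step 3: an expanding subset.* We use recursive splitting as in [11]. Let $\lambda=\log_2(3n\xi)$, which is at least $\log_2(\omega(X)/(3\rho))$, and let $\phi=1/(30\lambda)$. Starting from $X$, split a part $S$ whenever it has a subset $I$ with
$$\omega(I)\le\omega(S)/2\quad\text{and}\quad\Pi(I,S\setminus I)<\phi\,\omega(I).$$
Each point lies on the lighter side at most $\lambda$ times. So the entries of $\Pi$ between different final parts sum to at most $2\phi\lambda\,\omega(X)<\Pi(X,X)$. Hence some final part $S$ has at least two points, and for all $I\subseteq S$,
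$$\Pi(I,S\setminus I)\ge\phi\,m(I),\qquad m(I):=\min\{\omega(I),\omega(S\setminus I)\}.$$

*Step 4: spreading in $S$.* Divide time into blocks of five phases. The second and fourth phases supply $G_1,\dots,G_t$ and $G'_1,\dots,G'_t$. The other three last $(2R)^+$ epochs each.

With probability at least $1/2$, independently of $P$, the event of Lemma III.2(a) with $r=2R$ occurs in all three. In that case $x$ reaches $x'$ during the block whenever $P(x,x')>0$. Indeed, the message fills $B(x,R)$, enters some $y$, fills $y$, enters $B(x',R)$ and arrives at $x'$.

Let $I$ be the informed subset of $S$ at the start of a block, with $\emptyset\ne I\ne S$. Put $\gamma=\tilde P(I,S\setminus I)/4$. By the truncation, $\gamma\le m(I)$, and on the event above the newly informed points of $S$ have weight at least $\gamma$. The potential
$$\Psi(I)=\log\omega(I)-\log\big(\omega(S\setminus I)+3\rho\big)$$
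then grows by at least $\gamma/(2m(I))$: use its first term if $m(I)=\omega(I)$, and its second otherwise.

Since $\Psi$ never decreases, its expected gain per block is at least $\phi/16$. Its range has length at most $2\lambda$. So one point informs all of $S$ in $O(\lambda^2)$ blocks in expectation. Thus $S$ has diameter $O(R\lambda^3)<\Lambda R$, contradicting the separation of $X$. ∎

**Corollary III.5.** *If $\xi^{0.9}\le R\le\xi$ and $2\Lambda s\le R\,\xi^{1/(8k)}$, then no assignment at scale $R$ has type $(1/8,s,1/\Lambda)$.*

*Proof.* Apply Lemma III.4 repeatedly. After $i<2k$ applications the parameters satisfy $s_i\le\Lambda s$, $\sigma_i\le1/4$ and $\rho_i\ge\xi^{-1/4}/8$. Hence the lemma applies again and shrinks $X$ by a factor $\rho_iR\ge\xi^{0.6}$. After $2k$ applications a nonempty set has at most $\xi^{k-1.2k}<1$ elements. ∎

*Proof of Theorem III.1.* Let
$$\delta_0=2^{-k}/(100k),\qquad\delta_{j+1}=2\delta_j+\delta_0 .$$
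Then $\delta_j=(2^{j+1}-1)\delta_0\le1/(50k)$ for $j\le k$.

Write $a\lesssim a'$ if $a\le a'\exp(C\sqrt{\log\xi}\,\log\log\xi)$. The restriction on $k$ gives $\xi^{\delta_0}\ge\exp((\log\xi)^{2/3}/(100k))$, which dominates any such factor. The constants below do not depend on $j$ or $k$.

Suppose that $D\ge\xi^{1-\delta_0/2}$.

*Localization.* Choose $z$ maximizing $|B(z,D/8)|$. If $h_z(v)>D/4$, then $B(v,D/8)$ is disjoint from this ball, so it has at most $n/2$ points. Also $\max h_z\ge D/2$.

Put $D_0=\xi^{1-\delta_0}$, so that $D/D_0$ is much larger than $k\log n$. Lower a threshold from $D/2$ in steps of $(k+2)D_0$. The superlevel set of $h_z$ can double at most $\log_2n$ times. Hence there is a level $a$ such that the sets
$$\Omega_j=\{h_z\ge a-jD_0\},\qquad0\le j\le k+2,$$
are nonempty, lie in $\{h_z>D/4\}$, and satisfy $n_0:=|\Omega_{k+2}|\le2|\Omega_0|$.

Define $b_0=\xi^k$, $b_{j+1}=b_j\xi^{-1+4\delta_j+\delta_0}$ and
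$$U_j=\{v\in\Omega_j:\ |B(v,\xi^{1-\delta_j})|\le b_j\}.$$
We prove by induction that
$$|U_j|\ge n_0\,\xi^{-2\delta_j},\qquad0\le j\le k+1.\tag{4}$$
This gives a contradiction. Indeed, $\sum_{j\le k}(4\delta_j+\delta_0)<1$, so $b_{k+1}<1$ and $U_{k+1}$ is empty.

The case $j=0$ holds because $U_0=\Omega_0$. Suppose (4) holds for some $j\le k$ and fails for $j+1$. Write $\delta=\delta_j$.

*Sources.* Let $p=\lceil\sqrt{\log\xi}\rceil$ and $r_i=\xi^{1-\delta}(2\Lambda)^{-i}$. Each $v\in U_j$ has an index $1\le i\le p$ with
$$|B(v,r_{i-1})|\le n^{1/p}|B(v,r_i)|.$$
Classify the points of $U_j$ by such an index and by the power of two $b$ with $b\le|B(v,r_i)|<2b$. Take the largest class, put $R=2r_i$, and let $X$ be a maximal $\Lambda R$-separated subset of it.

The balls of radius $\Lambda R=r_{i-1}$ around $X$ cover the class. So Lemma III.3 applies with $K=2n^{1/p}$, and
$$n_0\lesssim|X|\,b\,\xi^{2\delta},\qquad b\le b_j,\qquad\xi^{1-\delta}\lesssim R,\qquad\xi^{1-2\delta}\lesssim\ell.\tag{5}$$

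Let $F_G$ be the matrices from that lemma. Apply Lemma III.2(b) to $S=B(x,R)$, with $D_0$ in place of $\ell$. It shows that $B(x,R)$ has an edge to the complement of $\Omega_{j+1}$ with probability at most $2/D_0$. Deleting the columns outside $\Omega_{j+1}$ therefore costs at most $|X|/8$ of the expected total.

*Targets.* Put $r'=\xi^{1-\delta_{j+1}}$. By (5), $r'\le\ell/\Lambda$. Take a maximal $2r'$-separated subset of $\Omega_{j+1}\setminus U_{j+1}$. The balls of radius $r'$ around its points are disjoint, lie in $\Omega_{j+2}$, and have more than $b_{j+1}$ points each.

Thus $\Omega_{j+1}$ can be partitioned into the singletons of $U_{j+1}$ and at most $n_0/b_{j+1}$ cells of diameter at most $4r'$. Call this partition $Y$, sum the columns of $F_G$ over each cell, and let $\nu(y)=\bar F(X,y)$.

By Lemma III.2(b) applied to $h_x$, a given cell contains the head of an $x$-long edge with probability at most $2/\ell$. Therefore
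$$\bar F(x,y)\le\beta(y):=\frac2\ell\min\{1,Q|y|\}.$$

Delete the cells with $\nu(y)\le\Lambda\beta(y)$. By (5) and the failure of (4) at $j+1$, this costs at most
$$\frac{2\Lambda}\ell\Big(\frac{n_0}{b_{j+1}}+Q|U_{j+1}|\Big)\lesssim|X|\,\xi^{-\delta_0},$$
which is less than $|X|/8$. Also delete the cells with $\nu(y)\le|X||y|/(8n_0)$, at a further cost of at most $|X|/8$.

The remaining expected total is at least $|X|/8$. What remains is therefore an assignment at scale $R$ of type $(1/8,s,1/\Lambda)$, with
$$s=8Qn_0/|X|\lesssim\xi^{1+2\delta}.$$
By (5), $R\ge\xi^{0.9}$ and $2\Lambda s/R\le\xi^{4\delta}\le\xi^{1/(8k)}$. This contradicts Corollary III.5 and proves (4). ∎

### B. A slow network

We now build a network in which each squaring of $\xi/R$ does cost only a factor $\xi$ in size. Edges have their ordinary meaning again.

**Theorem III.6.** *Let $1\le k\le\lceil\log_2\log\xi\rceil$ be an integer. There are a $(\chi,\tau)$-network with $n\le\tau\xi^k$ agents, disjoint sets $S_0,S_1$ of equal size at least $cn$, and a number $T\ge c\,\xi^{1-2^{-k}}/\log\xi$ with the following property. If $J_N$ is the largest number of successive passages between $S_0$ and $S_1$ that a message can make in the first $N$ rounds, then*
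$$\mathbb EJ_N\le2\lceil N/(\tau T)\rceil .$$
*All snapshots are unweighted spanning subgraphs of one graph of bounded degree.*

*Scales.* Let $q$ be the power of two in $[4\log_2\xi,8\log_2\xi)$. Let $A=c_1\xi/q$, where $c_1$ is a small absolute constant. Put $T_0=1$, and let $T_j$ be the largest power of two with
$$T_j^2\le2^{j-k}A\,T_{j-1}.$$
Induction gives $T_{j-1}\le T_j\le2^{j-k}A$. The numbers $e_j=\log_2(A/T_j)$ satisfy $e_j\le e_{j-1}/2+(k-j)/2+1$. Consequently
$$T:=T_k\ge A^{1-2^{-k}}/8,\qquad\sum_{j=1}^kT_j^2/T_{j-1}\le2A.\tag{6}$$

*Skeleton.* We define multigraphs $\Gamma_j$ whose *nodes* have masses and whose *links* have widths. Each has a root and a tip. The tip has mass $a_j$, and the root has no mass for now. In $\Gamma_0$, the root and the tip are joined by a permanent link of width $1$, and $a_0=1$.

For $j\ge1$ let
$$M_j=T_j/T_{j-1},\quad q_j=\min\{q,T_{j-1}\},\quad m_j=8T_{j-1}/q_j,\quad a_j=24T_ja_{j-1}.$$
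Build $\Gamma_j$ as follows.

- Take hubs $u_0,\dots,u_{M_j}$. The first is the root and the last is the tip. The others have mass $m_jq_ja_{j-1}$.
- Join $u_{i-1}$ to $u_i$ by $m_j$ internally disjoint *wires*, labeled $1,\dots,m_j$. A wire is a path of $q_j$ links of width $a_{j-1}$.
- Make each interior node of these wires the tip of its own copy of $\Gamma_{j-1}$, rooted at $u_{i-1}$.

In each epoch, draw one uniform label for each level $j$. The level-$j$ wires with that label are on, and the other level-$j$ wires are off.

By induction, $\Gamma_j$ has total mass at most $a_j+3M_jm_jq_ja_{j-1}=2a_j$. The total width at its root is at most $m_jq_ja_{j-1}\le a_j$, and the total width at its tip is at most $a_j$. Give the root of $\Gamma_k$ mass $a_k$. Then the total width at every node is at most three times its mass.

*Agents.* Replace a node of mass $w$ by a bounded-degree expander on $w$ vertices [13], using the same graph for the root and the tip. Replace a link of width $w$ by $w$ edges between the two expanders, using each vertex at most three times overall.

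Finally, subdivide every edge into a path of $2\tau$ edges. When a link is off, delete the $\tau$-th edge of each of its paths. Let $S_0$ and $S_1$ be the subdivided expanders of the root and the tip. Then $|S_0|=|S_1|\ge\tau a_k$, and
$$n\le C\tau a_k\le C\tau(24A)^k\le\tau\xi^k .$$

**Lemma III.7.** *Every snapshot has $\lambda_{\max}\le C$ and $\lambda_2\ge c/(\tau^2qA)$.*

The proof is in Appendix B. For small $c_1$, the lemma shows that we have a $(\chi,\tau)$-network.

*Proof of Theorem III.6.* A message that moves from one expander to another crosses a switched edge while its link is on. Such crossings in consecutive moves are at least $2\tau-1\ge\tau$ rounds apart. The route therefore projects to a walk in $\Gamma_k$ that uses at most one link per epoch.

Call a window of $2T$ epochs *regular* if, for each $j$ with $T_{j-1}>q$, no level-$j$ label occurs $q$ times in $T_{j-1}$ consecutive epochs of the window. For such $j$,
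$$\binom{T_{j-1}}{q}m_j^{-q}\le(e/8)^q\le\xi^{-4}.$$
A union bound over levels, positions and labels shows that a window is irregular with probability at most $16kT^2\xi^{-4}\le1/T$.

We claim that, within a regular window, a passage between the root and the tip of $\Gamma_j$ spans at least $T_j$ epochs. This is clear for $j=0$. For $j\ge1$, erase loops so that the passage is a simple path. Between consecutive hubs it does one of two things.

- It crosses a copy of $\Gamma_{j-1}$. By induction this takes at least $T_{j-1}$ epochs.
- It follows a whole wire, which needs $q_j$ occurrences of one label. This also takes at least $T_{j-1}$ epochs, either because $q_j=T_{j-1}$ or by regularity.

Adding over the $M_j$ segments proves the claim.

Cover the first $N$ rounds by $\lceil N/(\tau T)\rceil$ blocks of $T$ epochs. At most that many passages span $T$ or more epochs. A shorter passage can start in a block only if that block and the next form an irregular window. At most $T$ passages start in any block, so the short ones contribute at most one per block in expectation. The bound on $T$ follows from (6). ∎

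## IV. An accelerated method for distributed optimization over resampled graphs

### A. Algorithm and main result

Theorem III.1 lets the agents reproduce a centralized accelerated method exactly. After $m$ steps from $y_0$, Nesterov's method satisfies [14, Theorem 4.4]
$$\varphi(y_m)-\varphi(y^*)\le\frac{2nL\|y_0-y^*\|^2}{(m+1)^2}.$$
So it halves the distance to $y^*$ in $\lceil4\sqrt\kappa\rceil$ steps.

> **Algorithm 1: Relayed Nesterov method**
>
> Each agent $i$ knows $n,L,\mu$. It runs a copy of Nesterov's method for $\varphi$ from $0$, restarted every $\lceil4\sqrt\kappa\rceil$ steps.
>
> 1. At the $m$-th query point $x_m$, store the record $(i,m,\nabla\varphi_i(x_m))$.
> 2. In every round, exchange all stored records with the current neighbors.
> 3. Once all $n$ records with index $m$ are present, sum the gradients and take the next step.

The algorithm does not need to know $\chi$, $\tau$ or the distribution.

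**Theorem IV.1.** *Let $\xi=\chi/\tau^2$ exceed an absolute constant, and let $k\ge1$ be an integer.*

*(i) If $k\le\frac13\log_2\log\xi$, then*
$$\mathcal C(\xi^k,\chi,\tau)\le\frac\chi\tau\,\xi^{-2^{-k}/(400k)}.$$
*Algorithm 1 attains this bound with $O(\sqrt\kappa\log(1/\varepsilon))$ gradient evaluations per agent.*

*(ii) For every $k$,*
$$\mathcal C(\tau\xi^k,\chi,\tau)\ge\frac{c}{\log\xi}\cdot\frac\chi\tau\,\xi^{-2^{-k}}.$$
*The corresponding bound on rounds holds for every $\kappa\ge2$ and every $\varepsilon$ below an absolute constant, even if the method knows all future graphs.*

*Proof.* (i) It suffices to complete $I=\lceil4\sqrt\kappa\rceil\lceil\log_2(1/\varepsilon)\rceil$ steps. By Lemma III.2(a), each block of $D^+$ epochs advances the slowest agent by a step with probability at least $7/8$. By Markov's inequality, $4I$ blocks suffice with probability at least $2/3$. The network factor is thus $O(\tau D\log n)$. Apply Theorem III.1 and absorb the logarithm into the exponent.

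(ii) We may assume $k\le\lceil\log_2\log\xi\rceil$, because at that value $\xi^{-2^{-k}}\ge1/e$. Take the network of Theorem III.6, and split Nesterov's chain function as in [2], [3]. On $\ell_2$, with the convention $y_0=1$, let
$$\varphi_i(y)=\frac\mu2\|y\|^2+\frac{L-\mu}4\sum_{\substack{j\ge0\\ j\equiv r\ (\mathrm{mod}\ 2)}}(y_j-y_{j+1})^2\qquad(i\in S_r,\ r=0,1).$$
Let $\varphi_i(y)=\frac\mu2\|y\|^2$ for all other agents. The optimality conditions give $y_j^*=e^{-\vartheta j}$, where
$$2\cosh\vartheta=2+\frac{2n}{|S_0|(\kappa-1)} .$$
Hence $\vartheta\le C/\sqrt\kappa$.

Both $\nabla\varphi_i$ and its inverse $\nabla\varphi_i^*$ act separately on the coupled pairs of coordinates. A memory supported on the first $j$ coordinates can therefore gain coordinate $j+1$ by local work only in $S_{j\bmod2}$, and it cannot gain coordinate $j+2$ there. After $N$ rounds, every output is supported on the first $J_N+1$ coordinates. Its relative error is at least $e^{-\vartheta(J_N+1)}$.

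With probability at least $1/2$ we have $J_N\le4\lceil N/(\tau T)\rceil$. Success with probability $2/3$ thus requires
$$\vartheta\big(4N/(\tau T)+5\big)\ge\log(1/\varepsilon).$$
For small $\varepsilon$ this gives $N\ge c\,\tau T\sqrt\kappa\log(1/\varepsilon)$. ∎

**Corollary IV.2.** *Let $\tau=1$.*

*(a) The least number of agents for which $\mathcal C\ge\chi^{1-\delta}$ is $\chi^{(1+o(1))\log_2(1/\delta)}$, where first $\chi\to\infty$ and then $\delta\to0$.*

*(b) The least number of agents for which $\mathcal C\ge\chi/\log^2\chi$ is $\chi^{\Theta(\log\log\chi)}$.*

*Proof.* (a) For large $\chi$, a size of $\chi^k$ suffices if $2^{-k}<\delta$, and does not suffice if $2^{-k}/(400k)>\delta$.

(b) Use part (ii) of the theorem with $k=\lceil\log_2\log\chi\rceil$, and part (i) with $k=\lfloor\frac13\log_2\log\chi\rfloor$. In the latter case the saving is at least $\exp((\log\chi)^{2/3}/(400k))$, which exceeds every power of $\log\chi$. ∎

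## V. Discussion and comparison to other methods

### A. Relation to adversarial networks

The lower bound $\Omega(\chi)$ of [3] needs only about $\chi$ agents. Theorem IV.1 says how much of it depends on the order of the graphs.

- No distribution on polynomially many agents reproduces it, even up to a factor $\chi^{o(1)}$.
- Without a limit on size, independent graphs reproduce it up to one logarithm. Random link failures in a fixed bounded-degree graph are enough.

### B. Relation to slowly varying networks

The change times in our model are known, so the method WAVE [6] applies and has network factor $O(\sqrt\chi+\chi/\tau)$. Part (i) improves on this by a power of $\xi$ when $n$ is polynomial in $\xi$.

Without a limit on size, part (ii) gives the lower bound $c\sqrt\chi\cdot\sqrt\xi/\log\xi$, which is within a factor $\log\xi$ of WAVE. In particular, retaining the static rate at all sizes requires a change frequency $\alpha=O(1/\sqrt\chi)$, even for independent changes. This is a necessary condition to set beside the sufficient one in [1].

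The methods of [1], [3], [6] have a practical advantage: they send a bounded number of vectors per message. Algorithm 1 uses identifiers and long messages, which the lower bounds of [2]–[5] allow.

### C. Relation to other random models

The accelerated bounds for random networks in [5] and [7] depend on further parameters: the deviation from the mean Laplacian in the first case, and effective resistances in the second. Neither gives $o(\chi)$ under Definition II.1 alone. The flooding bound of [8] uses the expansion of single snapshots, which may be of order $1/\chi$. The bound of [9] assumes limited correlation between edges.

It matters that every snapshot is well conditioned, as assumed in [1]. Take a path on $\chi$ agents and replace it, with probability $1/\chi$ in each round, by the complete graph with weights $1/\chi$. The mean Laplacian has condition number $O(\chi)$, yet crossing the network takes $\Omega(\chi)$ expected rounds.

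## VI. Conclusions and future work

Independent resampling lowers the exponent of the network factor by $2^{-k+O(\log k)}$ on networks with $\chi^k$ agents. The saving is polynomial at every polynomial size, and it falls to a logarithm at size $\chi^{\Theta(\log\log\chi)}$.

The results are asymptotic, and the constants have not been optimized. We have not removed the factor $400k$ between the two exponents, or the logarithm in the lower bound. It is also open whether the upper bound can be attained with a bounded number of vectors per message.

## Appendix A. Proof of Lemma II.3

Scale $W$ so that $\lambda_{\max}=1$. Then all weighted degrees are at most $1$, and $\lambda_2\ge1/\chi$.

Consider a path $u=v_0,\dots,v_p=v$. For each residue modulo $\tau$, apply the hypothesis along $u$, the interior vertices whose indices have that residue, and $v$. Averaging over the residues gives
$$|f(u)-f(v)|\le g(u)+g(v)+\frac2\tau\sum_{0<i<p}g(v_i).$$
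Give each edge $uv$ the length $(g(u)+g(v))/\tau$, and let $\varrho$ be the resulting shortest-path distance. Then $|f(u)-f(v)|\le g(u)+g(v)+\varrho(u,v)$ for all $u,v$.

The function
$$\tilde f(v)=\min_u\{f(u)+g(u)+\varrho(u,v)\}$$
therefore satisfies $|\tilde f-f|\le g$. It is $1$-Lipschitz for $\varrho$, so $\tilde f^{\mathsf T}W\tilde f\le2\|g\|_2^2/\tau^2$. Hence
$$\operatorname{Var}f\le2\|g\|_2^2+2\operatorname{Var}\tilde f\le(2+4\xi)\|g\|_2^2\le6\xi\|g\|_2^2 .\qquad∎$$

## Appendix B. Proof of Lemma III.7

Bounded degree gives $\lambda_{\max}\le C$. For $\lambda_2$ we use the path method [12], starting with the skeleton.

Route every node of $\Gamma_j$ to the root. A node in a copy of $\Gamma_{j-1}$ first follows its route to the root of that copy. From a hub, the route follows the wires that are on. Let $w_e$ be the width of link $e$, and $\pi_e$ the total mass routed through it.

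A route has at most $M_jq$ links of level $j\ge1$, each with $\pi_e/w_e\le2a_j/a_{j-1}=48T_j$. By (6), every route satisfies
$$\sum_e\pi_e/w_e\le H:=1+96qA .$$
For real numbers $f_v$ on the nodes, the Cauchy–Schwarz inequality along the route of $v$ gives
$$(f_v-f_{\rm root})^2\le H\sum_{e=uu'}\frac{w_e}{\pi_e}(f_u-f_{u'})^2 .$$
Multiplying by the masses and summing,
$$\sum_v\operatorname{mass}(v)(f_v-f_{\rm root})^2\le H\sum_{e=uu'\text{ on}}w_e(f_u-f_{u'})^2.\tag{7}$$

Now let $f$ be a function on the agents, and put $\mathcal E=f^{\mathsf T}Wf$. Let $\mathcal E_0$ be the same quadratic form before subdivision, taken over expander edges and edges of links that are on. Then $\mathcal E_0\le2\tau\mathcal E$.

Let $f_v$ be the mean of $f$ over the original vertices of expander $v$. By expansion, the squared deviations from these means sum to at most $C\mathcal E_0$. Each vertex meets at most three link edges, so the triangle inequality bounds the sum on the right of (7) by $C\mathcal E_0$. Therefore
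$$\sum_{x\text{ original}}(f(x)-f_{\rm root})^2\le CH\mathcal E_0 .$$

Each subdivision vertex is connected, within its own path, to one of the two ends. The squared difference of $f$ between it and that end is at most $2\tau$ times the contribution of the path to $\mathcal E$. Since degrees are bounded,
$$\operatorname{Var}f\le C\tau H\mathcal E_0+C\tau^2\mathcal E\le C\tau^2qA\,\mathcal E .\qquad∎$$
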